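\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand\eps{\varepsilon}
\newcommand\val{\operatorname{Val}}
\newcommand\JS{\mathbf{J}}
\newcommand\Sess{S_{\mathrm{ess}}}
\newcommand\re{\operatorname{Re}}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}

\begin{document}

\title{Convex offsets and a Tikhonov theorem for structurally nondegenerate differential-algebraic equation systems of any index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differential-algebraic equation (DAE) system of high index is usually obtained from a stiff model by setting a small parameter to zero. Tikhonov's theorem justifies this step when the limit has index one. We extend its local form to smooth, fully implicit, nonlinear systems of any order and index. The systems must be structurally nondegenerate: finitely many determinants, selected by a parametric assignment problem, do not vanish along the limit solution.

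Letting the offsets of the $\Sigma$-method be convex functions of the time scale, we put every such system in standard slow--fast form. If certain explicit layer polynomials are Hurwitz, solutions that start near the limit solution, in scaled derivatives, follow it after an initial layer. If the fastest non-Hurwitz one has a root with positive real part, the limit is unstable. Finally, for stiff models of the parts of a DAE that satisfy a structural gain bound, stability of the parts guarantees stability of the whole exactly when the parts are unions of fine blocks.
\end{abstract}

\noindent{\bf Key words.} differential-algebraic equations, structural analysis, singular perturbation, linear assignment problem, offsets, fine-block graph

\smallskip
\noindent{\bf AMS subject classifications.} 34A09, 34E15, 65L80, 90C27

\section{Introduction}

In \cite{PNT}, Pryce, Nedialkov and Tan describe the set of all offset vectors that the $\Sigma$-method \cite{Pryce} can assign to a differential-algebraic equation system (DAE). The DAE splits into fine blocks, each block has a lead time, and a weighted fine-block graph (FBG) says which lead times are allowed. They note that offsets other than the canonical ones are sometimes needed. The present paper uses this freedom on a question that comes before numerical solution: does a high-index DAE approximate the model that it idealises?

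A rigid rod stands for a stiff spring, and an ideal amplifier for one of large gain. The justification for such a step is Tikhonov's theorem \cite{Tikhonov}, with its versions for several time scales and for invariant manifolds \cite{CT,Fenichel,Hoppensteadt}. It concerns systems in the {\em standard form} $y'=f(y,z)$, $\eps z'=g(y,z)$, with $g_z$ stable. The limit then has index one, so the theorem does not apply as it stands to the DAEs for which structural analysis was devised.

Work beyond this case has proceeded by classes of problems. Explicit systems in nonstandard form are treated in \cite{VBK,Wechselberger}. Kruff et al.\ \cite{Kruff} seek a standard form for polynomial systems by tropical rescaling of the variables. Lubich \cite{Lubich} studies stiff mechanical systems, whose limit has index three. Regularisations have been analysed for semi-explicit DAEs \cite{Knorrenschild}, for linear DAEs of index two and three \cite{Hanke}, and for nonlinear DAEs of index up to three \cite{AL,ChenTrenn}. The theory of high-gain feedback \cite{Marino} reaches limits of any index, for systems of a special structure. We know of no earlier theorem for fully implicit nonlinear systems of unrestricted order and index.

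\medskip
We attach to the system a signature matrix $\Sigma(\tau)$ for each time scale $\eps^\tau$. The value of its assignment problem is piecewise linear in $\tau$. Each linear piece gives a determinant, and each corner gives a {\em layer polynomial}. Our standing hypothesis, {\em structural nondegeneracy}, is that these determinants do not vanish along a given solution of the limit DAE. It is the usual test for success of the $\Sigma$-method, made on each range of time scales. Under this hypothesis we prove the following.
\begin{enumerate}[(a)]
\item Near the given solution, the system is the restriction of a system in standard form to an invariant manifold that is smooth down to $\eps=0$. The new variables are derivatives of the old ones times powers of $\eps$ (Theorem~\ref{th:standard}).
\item If the layer polynomials are Hurwitz, the conclusion of Tikhonov's theorem holds for consistent initial values in a ball of fixed radius in these variables (Theorem~\ref{th:limit}). If the fastest non-Hurwitz one has a root with positive real part, that conclusion fails (Theorem~\ref{th:unstable}).
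\item Suppose the DAE is split into parts, each replaced by a stable stiff model that obeys a structural bound on its gain. If the parts are unions of fine blocks, the coupled model is stable however strong the coupling. For every other split into structurally well-posed parts there is a counterexample (Theorem~\ref{th:parts}).
\end{enumerate}

The new notion is that of {\em convex offsets}. The canonical offsets of $\Sigma(\tau)$ need not be convex in $\tau$, but suitable lead times make them so. A convex offset encodes a differential operator, to be applied to an equation, and its Legendre transform gives the scaling of derivatives. The result is an index reduction that stays regular as $\eps\to0$.

\medskip
Section~\ref{sc:defs} sets up the time scales and layer polynomials, and Section~\ref{sc:convex} constructs convex offsets. Sections~\ref{sc:standard}, \ref{sc:limit} and \ref{sc:parts} prove (a), (b) and (c). Section~\ref{sc:concl} comments on use and cost.

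\medskip
Several ingredients are due to others. For constant matrix polynomials, Akian, Bapat and Gaubert \cite{ABG} obtain the generic asymptotics of eigenvalues from the same parametric assignment problem; see also Murota \cite{Murota}. Our layer polynomials come from the determinants of their auxiliary pencils. Piecewise linear weights for linear systems of mixed order appear in \cite{DK}. Scaled derivatives are familiar coordinates in high-gain control \cite{Marino}. Applying a stable operator to a constraint is Baumgarte's device \cite{Baumgarte}. The estimates of Section~\ref{sc:limit}, made once the standard form is available, follow classical lines.

\section{Structural analysis and time scale definitions}\label{sc:defs}

A term in {\sl slanted type} is being defined. We write $D=\mathrm d/\mathrm dt$ and $s_+=\max(s,0)$. Smooth means $C^\infty$.

\subsection{The perturbed DAE and its signature matrices}

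The object of study is a system
\begin{equation}\label{eq:dae}
 f_i\bigl(t,\eps,\text{ finitely many derivatives }x_j^{(l)}\bigr)=0,\qquad i=1,\dots,n,
\end{equation}
in unknowns $x_1,\dots,x_n$. Setting $\eps=0$ gives the {\sl reduced DAE}. Fix a smooth solution $x^0$ of the reduced DAE on a compact interval, say $I=[0,1]$. The $f_i$ are smooth in all their arguments, near $\eps=0$ and the values taken along $x^0$.

An {\sl occurrence} is a triple $(i,j,l)$ such that $x_j^{(l)}$ is an argument of $f_i$. Each is given an integer {\sl exponent} $a_{ijl}\ge0$, normally as large as possible, such that
\begin{equation}\label{eq:exponent}
 \partial f_i/\partial x_j^{(l)}=\eps^{a_{ijl}}\alpha_{ijl}\qquad\text{with $\alpha_{ijl}$ smooth}.
\end{equation}
The value of $\alpha_{ijl}$ on $x^0$ at $\eps=0$ is written $\alpha_{ijl}(t)$.

Often each $f_i$ is a smooth function $g_i$ of $t$, $\eps$ and the products $\eps^{a_{ijl}}x_j^{(l)}$. We then say the DAE is in {\sl scaled form}, and regard $f_i$ as defined wherever $g_i$ is. This form is not required, but it permits smaller offsets.

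For $\tau\ge0$ the {\sl signature matrix at scale $\tau$} is $\Sigma(\tau)$, with entries
\[
 \sigma_{ij}(\tau)=\max_l\,(l\tau-a_{ijl}).
\]
The maximum is over occurrences, and is $-\infty$ if there are none. Let $\sigma^0_{ij}$ be the largest $l$ among occurrences with exponent $0$, and $\sigma^\infty_{ij}$ the largest among all occurrences. Thus $\Sigma^0$ and $\Sigma^\infty$ are ordinary signature matrices, for $\eps=0$ and for $\eps>0$.

As in \cite{PNT}, a {\sl transversal} takes one position from each row and each column. Its value is the sum of those entries. The largest value is $\val(\Sigma)$, attained on a {\sl highest-value transversal} (HVT). The matrix is {\sl structurally well-posed} if $\val(\Sigma)$ is finite, which we assume of $\Sigma^0$. By {\sl offsets} we mean real vectors $c,d$ with
\begin{equation}\label{eq:offsets}
 d_j-c_i\ge\sigma_{ij}\quad\text{for all }i,j,\qquad \sum_j d_j-\sum_i c_i=\val(\Sigma).
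\end{equation}
Given the inequalities, the last condition says they are equalities on some transversal, or equivalently on every HVT. Offsets are {\sl valid} if $c\ge0$, and the least valid ones are {\sl canonical}.

A {\sl selection} is a transversal together with one occurrence at each of its positions. Its {\sl degree} $k$ is the sum of the orders $l$, and its exponent $a$ is the sum of the $a_{ijl}$. Then
\[
 V(\tau):=\val(\Sigma(\tau))=\max_{\text{selections}}(k\tau-a).
\]
So $V$ is convex and piecewise linear, with $V(0)=0$. Let its corners be $0<\tau_1<\dots<\tau_m$, where $m\ge0$, and its slopes be
\[
 \val(\Sigma^0)=v_0<v_1<\dots<v_m=\val(\Sigma^\infty).
\]

\subsection{System Jacobians and layer polynomials}

Let $\tau>0$ and let $c,d$ be offsets of $\Sigma(\tau)$. The {\sl System Jacobian at scale $\tau$} is the matrix polynomial
\[
 \JS_\tau(t,\zeta)_{ij}=\sum_{l:\ l\tau-a_{ijl}=d_j-c_i}\alpha_{ijl}(t)\,\zeta^l .
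\]
Put $P_\tau=\det\JS_\tau$. By \eqref{eq:offsets}, a selection attains $V(\tau)$ if and only if all its occurrences appear in $\JS_\tau$. Hence $P_\tau$ is the sum of $\pm\zeta^k\prod\alpha_{ijl}(t)$ over the optimal selections, and is independent of the offsets.

Inside the piece where $V$ has slope $v_r$ the optimal selections do not change, so there $P_\tau=\pi_r(t)\zeta^{v_r}$ for a function $\pi_r$. The selections optimal at the corner $\tau_r$ have degrees from $v_{r-1}$ to $v_r$, and those of extreme degree are the ones optimal on the adjacent pieces. Thus
\[
 P_{\tau_r}=\zeta^{v_{r-1}}p_r,\qquad p_r(t,\zeta)=\pi_{r-1}(t)+\dots+\pi_r(t)\,\zeta^{v_r-v_{r-1}} .
\]
We call $p_r$ the $r$th {\sl layer polynomial}. The DAE is {\sl structurally nondegenerate} along $x^0$ if
\begin{equation}\label{eq:nondeg}
 \pi_r(t)\ne0\qquad\text{for all $t\in I$ and $r=0,\dots,m$}.
\end{equation}
Each $\pi_r$ is a nonzero polynomial in the $\alpha_{ijl}$. The first, $\pi_0$, is the determinant of the usual System Jacobian $\JS$ of the reduced DAE. A polynomial or matrix is {\sl Hurwitz} if its roots or eigenvalues all have negative real part.

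For the system $y'=f(y,z)$, $\eps z'=g(y,z)$ with $g_z$ nonsingular, the only corner is $\tau_1=1$, and $p_1=\det(\zeta-g_z)$.

\begin{example}\label{ex:pend}
Replace the rod of the unit pendulum by a stiff damped spring:
\begin{align*}
 0=A&=x''+x\lambda,\\
 0=B&=y''+y\lambda-G,\\
 0=C&=\tfrac12(x^2+y^2-1)+\eps\gamma(xx'+yy')-\eps^2\lambda .
\end{align*}
This is in scaled form, and the reduced DAE has index three. With columns $x,y,\lambda$ and $\theta=(\tau-1)_+$,
\[
 \Sigma(\tau)=\begin{bmatrix}2\tau&-\infty&0\\-\infty&2\tau&0\\ \theta&\theta&-2\end{bmatrix},\qquad
 \JS_1=\begin{bmatrix}\zeta^2&0&x\\0&\zeta^2&y\\x(1+\gamma\zeta)&y(1+\gamma\zeta)&-1\end{bmatrix}.
\]
Here $V=2\tau+2\theta$ and $p_1=-(1+\gamma\zeta+\zeta^2)$. So \eqref{eq:nondeg} holds, and $p_1$ is Hurwitz exactly when $\gamma>0$.
\end{example}

\subsection{The reduced DAE}

The next lemma collects standard consequences of the $\Sigma$-method. We write $O(\eps^\infty)$ for a quantity that is $O(\eps^N)$ for every $N$.

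\begin{lemma}\label{lm:reduced}
Suppose $\pi_0\ne0$ on $I$, and let $c^0,d^0$ be valid integer offsets of $\Sigma^0$.
\begin{enumerate}[(i)]
\item At $\eps=0$ and along $x^0$, the gradients of the $f_i^{(k)}$, $k<c_i^0$, with respect to the $x_j^{(h)}$, $h<d_j^0$, are linearly independent.
\item There is a smooth $\wh x(t,\eps)$, with $\wh x(t,0)=x^0(t)$, on which the $f_i$ and all their time derivatives are $O(\eps^\infty)$.
\end{enumerate}
\end{lemma}

We call such an $\wh x$ an {\sl outer expansion}.

\begin{proof}
(i) Give $f_i^{(k)}$ the stage $k-c_i^0$ and $x_j^{(h)}$ the stage $h-d_j^0$. By the chain rule, the derivative of $f_i$ of stage $s$ involves only unknowns of stage at most $s$, and its partial derivative by the $j$th unknown of stage $s$ is $\JS_{ij}$. If there is no such unknown then $d_j^0<c_i^0$, and $\JS_{ij}=0$. So the terms of highest stage in a linear relation would give a relation between rows of $\JS$.

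(ii) Let $\mathcal L$ be the reduced DAE linearised along $x^0$. The equation $\mathcal Lu=\rho$ is solvable on $I$ for each smooth $\rho$. Indeed, differentiating its $i$th row $c_i^0$ times gives a linear system that can be solved for the $u_j^{(d_j^0)}$. By (i), initial values can be chosen so that the rows differentiated fewer times hold at $t=0$. Now substitute $x^0+\eps x^1+\cdots$ in \eqref{eq:dae}. The coefficient of $\eps^k$ is $\mathcal Lx^k$ plus a function of the earlier terms, so all $x^k$ can be found. Borel's lemma gives $\wh x$ with this Taylor series in $\eps$.
\end{proof}

\section{Convex offsets}\label{sc:convex}

This section chooses offsets for all the matrices $\Sigma(\tau)$ together. It uses only the exponents $a_{ijl}$.

\subsection{Definitions}

A {\sl ramp} is a function on $\tau\ge0$ of the form
\[
 \omega(\tau)=\sum_{k=1}^{\omega^\infty}(\tau-b_k)_+ ,
\]
with rational {\sl knots} $0\le b_1\le\dots\le b_{\omega^\infty}$. Equivalently, it is convex and piecewise linear, with $\omega(0)=0$, nonnegative integer slopes, and finitely many corners, all rational. Its final slope is $\omega^\infty$, and by convention its next knot is $\infty$. Its initial slope $\omega^0$ is the number of zero knots. When a value $\tau>0$ is understood, $\omega^-$ and $\omega^+$ denote the left and right slopes there. They count the knots $<\tau$ and $\le\tau$.

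For integers $0\le k\le\omega^\infty$ define
\[
 \omega^*(k)=b_1+\dots+b_k=\max_{\tau\ge0}\,(k\tau-\omega(\tau)).
\]
We have $\omega(\tau)+\omega^*(k)-k\tau=\sum_{h\le k}(b_h-\tau)_++\sum_{h>k}(\tau-b_h)_+$. So for $\tau>0$,
\begin{equation}\label{eq:young}
 \omega(\tau)+\omega^*(k)-k\tau\ge0,\quad\text{with equality iff }\omega^-\le k\le\omega^+ .
\end{equation}
Since the knots are nonnegative and ordered,
\begin{equation}\label{eq:super}
 \omega^*(h_1)+\dots+\omega^*(h_s)\le\omega^*(k)\qquad\text{if }h_1+\dots+h_s\le k .
\end{equation}

{\sl Convex offsets} are ramps $c_i,d_j$ whose values are offsets of $\Sigma(\tau)$ for every $\tau\ge0$. Dividing \eqref{eq:offsets} by $\tau$ and letting $\tau\to0$ or $\infty$ shows that the initial slopes $c^0,d^0$ are valid offsets of $\Sigma^0$, and the final slopes $c^\infty,d^\infty$ are valid offsets of $\Sigma^\infty$.

For each occurrence, $(k+l)\tau-d_j(\tau)\le k\tau-c_i(\tau)+a_{ijl}$. Taking maxima over $\tau$ gives, for $0\le k\le c_i^\infty$,
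\begin{equation}\label{eq:key}
 k+l\le d_j^\infty,\qquad d_j^*(k+l)\le c_i^*(k)+a_{ijl}.
\end{equation}
Convex offsets are {\sl admissible} if the DAE is in scaled form, or else if
\begin{equation}\label{eq:adm}
 d_j^0\ge l+\tfrac12c_i^\infty\qquad\text{for every occurrence }(i,j,l).
\end{equation}

\subsection{Existence}

\begin{theorem}\label{th:convex}
If $\Sigma^0$ is structurally well-posed, admissible convex offsets exist.
\end{theorem}

\begin{proof}
Cover $[0,\infty)$ by finitely many closed intervals, with rational finite endpoints, on each of which one transversal remains a HVT. On one of them, permute this HVT to the diagonal. Then \eqref{eq:offsets} becomes $d_j=c_j+\sigma_{jj}(\tau)$ and
\[
 c_j-c_i\ge\sigma_{ij}(\tau)-\sigma_{jj}(\tau).
\]
Regard the right side, when finite, as the weight of an edge $i\to j$. No cycle has positive weight, since the diagonal is a HVT. So the canonical offset $\bar c_j(\tau)$ is the greatest weight of a simple path ending at $j$, the empty path included.

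The canonical offsets do not depend on the HVT used, so the formulae on adjacent intervals agree at their common endpoint. Hence $\bar c_j$ is continuous and piecewise linear, with integer slopes and finitely many corners, all rational. At $\tau=0$ all entries are $\le0$ and those on a HVT are $0$, so $\bar c_j(0)=0$. As $\bar c_j\ge0$, its initial slope is nonnegative.

For $b>0$ let $K_b\ge0$ be the largest decrease in slope of any $\bar c_j$ at $b$, or $0$ if none decreases. Define
\[
 c_i(\tau)=\bar c_i(\tau)+\sum_bK_b\,(\tau-b)_+,\qquad d_j(\tau)=\max_i\bigl(c_i(\tau)+\sigma_{ij}(\tau)\bigr).
\]
For each $\tau$ these are the canonical offsets shifted by a constant, so they are offsets. Each $c_i$ is a ramp by construction. Each $d_j$ is a maximum of convex functions with nonnegative integer slopes, and $d_j(0)=0$, so it is a ramp too.

Finally, adding $N\tau$ to every $c_i$ and $d_j$ raises the left side of \eqref{eq:adm} by $N$ and the right side by $N/2$. So \eqref{eq:adm} holds for a large enough integer $N$.
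\end{proof}

\begin{example}\label{ex:pend2}
In Example~\ref{ex:pend} the canonical offsets are $\bar c=(0,0,2\min(\tau,1))$, which are not convex. One convex choice, smaller than that of the proof, is
\[
 c=(\theta,\ \theta,\ 2\tau),\qquad d=(2\tau+\theta,\ 2\tau+\theta,\ 2\theta).
\]
For $\eps>0$ the DAE has three fine blocks and canonical offsets $c=(0,0,0)$. The final slopes give these blocks the lead times $1,1,2$. Non-canonical offsets cannot be avoided, since convexity forces $c_3^\infty\ge c_3^0\ge2$.
\end{example}

\section{Standard form within the DAE}\label{sc:standard}

Fix admissible convex offsets. Let $q$ be a common denominator of their knots, and put $\mu=\eps^{1/q}$. We show in \S\ref{ss:scaled} that suitably scaled derivatives of the equations are regular at $\mu=0$, and in \S\ref{ss:standard} that they yield a standard form.

\subsection{Scaled derivatives}\label{ss:scaled}

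The {\sl scaled derivatives} of the variables and equations are
\[
 X_{jh}=\eps^{d_j^*(h)}x_j^{(h)}\quad(0\le h\le d_j^\infty),\qquad
 F_{ik}=\eps^{c_i^*(k)}f_i^{(k)}\quad(0\le k\le c_i^\infty).
\]
In particular $X_{j0}=x_j$. The {\sl scale} of $X_{jh}$ is the $(h+1)$th knot of $d_j$, and that of $F_{ik}$ is the $(k+1)$th knot of $c_i$. Thus $X_{jh}$ has scale $0$ if $h<d_j^0$, scale $\tau>0$ if $d_j^-\le h<d_j^+$, and scale $\infty$ if $h=d_j^\infty$.

As $\eps\to0$ the scaled derivatives of $x^0$ tend to the vector $X^0(t)$ whose entries are $(x_j^0)^{(h)}$ for $h\le d_j^0$, and $0$ for $h>d_j^0$. The {\sl reference curve} is the set of points $(t,X,\mu)=(t,X^0(t),0)$, $t\in I$.

\begin{lemma}\label{lm:smooth}
$F$ is a smooth function of $(t,X,\mu)$ near the reference curve, and vanishes on it.
\end{lemma}

\begin{proof}
Suppose the DAE is in scaled form, and let $y=\eps^{a_{ijl}}x_j^{(l)}$ be an argument of $g_i$. For $0\le h\le c_i^\infty$,
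\[
 \eps^{c_i^*(h)}y^{(h)}=\eps^{c_i^*(h)+a_{ijl}-d_j^*(l+h)}X_{j,l+h}.
\]
By \eqref{eq:key} the factor on the right is a nonnegative integer power of $\mu$. The case $h=0$ shows that the arguments of $g_i$ are smooth in $(X,\mu)$. On the reference curve they take their values on $x^0$ at $\eps=0$. Now $f_i^{(k)}$ is a sum of terms, each a partial derivative of $g_i$ times a product $y_1^{(h_1)}\cdots y_s^{(h_s)}$ with $h_1+\dots+h_s\le k$. By \eqref{eq:super}, $\eps^{c_i^*(k)}$ supplies the power needed by every factor.

Otherwise \eqref{eq:adm} holds, so each argument $y=x_j^{(l)}$ of $f_i$ is itself an entry of $X$. Expand $f_i^{(k)}$ in the same way, with $h_1$ the largest of the orders in a term. By \eqref{eq:exponent}, the partial derivative in that term is $\eps^a$ times a smooth function, where $a$ is the exponent of $y_1$. By \eqref{eq:key}, $\eps^{c_i^*(k)+a}y_1^{(h_1)}$ is a nonnegative power of $\mu$ times an entry of $X$. The other orders are at most $c_i^\infty/2$, so by \eqref{eq:adm} the other factors are entries of $X$.

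On $x^0$ every $f_i^{(k)}$ is $O(\eps)$. Letting $\eps\to0$ gives the last assertion.
\end{proof}

Let $\Gamma(t)=\partial F/\partial X$ on the reference curve. The next lemma does at each scale what Griewank's lemma does for the ordinary System Jacobian.

\begin{lemma}\label{lm:symbol}
For every $\tau>0$, with slopes and offsets taken at $\tau$,
\[
 \sum_{h=d_j^-}^{d_j^+}\Gamma_{ik,jh}\,\zeta^h=
 \begin{cases}\zeta^k\,\JS_\tau(t,\zeta)_{ij}&\text{if }c_i^-\le k\le c_i^+,\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
For $\eps>0$, linearise the identity $F_{ik}(t,X,\mu)=\eps^{c_i^*(k)}D^kf_i$ at the function $x^0$, varying $x_j$ by $\exp(st)$. This gives the polynomial identity
\[
 \sum_h\Gamma^\eps_{ik,jh}\,\eps^{d_j^*(h)}s^h=\eps^{c_i^*(k)}(s+D)^k\sum_l\eps^{a_{ijl}}\alpha^\eps_{ijl}(t)\,s^l .
\]
The superscript $\eps$ marks values on $x^0$ at the given $\eps$. As $\eps\to0$ we have $\Gamma^\eps\to\Gamma$ by Lemma~\ref{lm:smooth}, and $\alpha^\eps_{ijl}\to\alpha_{ijl}$ with all time derivatives. Put $s=\eps^{-\tau}\zeta$ and multiply by $\eps^{d_j(\tau)}$. The two sides become
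\begin{gather*}
 \sum_h\Gamma^\eps_{ik,jh}\,\eps^{d_j(\tau)+d_j^*(h)-h\tau}\zeta^h,\\
 \eps^{c_i(\tau)+c_i^*(k)-k\tau}\,(\zeta+\eps^\tau D)^k\sum_l\eps^{d_j(\tau)-c_i(\tau)-l\tau+a_{ijl}}\,\alpha^\eps_{ijl}\,\zeta^l .
\end{gather*}
All powers of $\eps$ are nonnegative. Let $\eps\to0$, and use \eqref{eq:young} and the definition of $\JS_\tau$.
\end{proof}

\subsection{The standard form}\label{ss:standard}

Ordinary index reduction replaces $f_i$ by $D^{c_i}f_i$. We use instead
\begin{equation}\label{eq:H}
 H_i=\prod_{b}(1+\eps^bD)\,f_i=\sum_ke_{ik}(\mu)F_{ik},
\end{equation}
where $b$ runs over the $c_i^\infty$ knots of $c_i$. The coefficients are defined by $\prod_b(1+\eps^bs)=\sum_ke_{ik}\eps^{c_i^*(k)}s^k$, so they are polynomials in $\mu$. In this identity put $s=\eps^{-\tau}\zeta$, multiply by $\eps^{c_i(\tau)}$ and let $\eps\to0$, to get
\[
 \sum_{k=c_i^-}^{c_i^+}e_{ik}(0)\zeta^k=\zeta^{c_i^-}(1+\zeta)^{c_i^+-c_i^-}.
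\]
With Lemma~\ref{lm:symbol} this gives, on the reference curve,
\begin{equation}\label{eq:Hsymbol}
 \sum_{h=d_j^-}^{d_j^+}\frac{\partial H_i}{\partial X_{jh}}\,\zeta^h=\zeta^{c_i^-}(1+\zeta)^{c_i^+-c_i^-}\,\JS_\tau(t,\zeta)_{ij}.
\end{equation}

Consider the system
\begin{equation}\label{eq:chain}
\begin{aligned}
 \eps^\beta X_{jh}'&=X_{j,h+1}&&(h<d_j^\infty,\ \beta\text{ the scale of }X_{jh}),\\
 0&=H_i(t,X,\mu)&&(i=1,\dots,n).
\end{aligned}
\end{equation}
Let $z$ consist of the entries of $X$ of finite scale, grouped in blocks $z_\beta$ by increasing scale $\beta$. The block $z_0$ may be empty. Let $n_\tau=\sum_i(c_i^+-c_i^-)$ count the knots of the $c_i$ at $\tau$. Call $X$ {\sl consistent} at $(t,\mu)$ if $F(t,X,\mu)=0$.

\begin{theorem}\label{th:standard}
Let \eqref{eq:dae} be structurally nondegenerate along $x^0$, and take admissible convex offsets. The following hold in a neighbourhood of the reference curve.
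\begin{enumerate}[(i)]
\item The equations $H=0$ determine the entries of $X$ of scale $\infty$ as smooth functions of $(t,z,\mu)$. So \eqref{eq:chain} is a system in standard form,
\begin{equation}\label{eq:standard}
 \eps^\beta z_\beta'=\Psi_\beta(t,z,\mu),
\end{equation}
with $\Psi$ smooth. For $\mu=0$ it is solved by the part $z^0$ of $X^0$.
\item On the reference curve $\partial\Psi/\partial z=U(t)L(t)$, with $U$ block upper triangular, $L$ block unit lower triangular, and both smooth. Every corner $\tau_r$ is one of the scales. For $\beta>0$ the diagonal block $S_\beta$ of $U$ satisfies
\[
 \det(\zeta-S_\beta)=\begin{cases}(1+\zeta)^{n_\beta}\,p_r(t,\zeta)/\pi_r(t)&\text{if }\beta=\tau_r,\\(1+\zeta)^{n_\beta}&\text{if $\beta$ is not a corner of $V$.}\end{cases}
\]
\item $\partial F/\partial X$ has full row rank. So the consistent points form a manifold of dimension $\val(\Sigma^\infty)$, which depends smoothly on $(t,\mu)$, also at $\mu=0$.
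\item For $\eps>0$, the solutions of \eqref{eq:dae} correspond exactly to the solutions of \eqref{eq:standard} with consistent initial values.
\end{enumerate}
\end{theorem}

\begin{proof}
(i), (ii). Let $M$ be the Jacobian of the right sides of \eqref{eq:chain} with respect to $X$, on the reference curve. Give each differential equation the scale of its left side, and the rows $H_i$ the scale $\infty$. For $\tau>0$, take the principal submatrix of $M$ on the scales $\ge\tau$ and subtract $\zeta$ from its diagonal entries of scale $\tau$. Call the result $M_\tau(\zeta)$.

Its columns belong to the $X_{jh}$ with $h\ge d_j^-$. Apart from the $H_i$, its rows are the linear forms
\[
 X_{j,h+1}-\zeta X_{jh}\quad(d_j^-\le h<d_j^+),\qquad X_{j,h+1}\quad(d_j^+\le h<d_j^\infty).
\]
They are unit triangular in the unknowns with $h>d_j^-$. Eliminating these unknowns sets $X_{jh}=\zeta^{h-d_j^-}X_{j,d_j^-}$ for $h\le d_j^+$, and $X_{jh}=0$ for $h>d_j^+$. There remains the $n\times n$ matrix whose entries are \eqref{eq:Hsymbol} divided by $\zeta^{d_j^-}$. Since $\sum d_j=\sum c_i+V$, we obtain
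\begin{equation}\label{eq:det}
 \det M_\tau(\zeta)=\pm(1+\zeta)^{n_\tau}\,\zeta^{-V^-}P_\tau(t,\zeta),
\end{equation}
where $V^-$ is the left slope of $V$ at $\tau$.

All terms in $\sum d_j=\sum c_i+V$ are convex. So each corner of $V$, and each positive knot of a $c_i$, is a knot of some $d_j$, that is, a scale. If $\tau$ is not a scale, \eqref{eq:det} is therefore $\pm\pi_r(t)$ for some $r$, and is nonzero. Hence for each finite $\beta\ge0$ the principal submatrix of $M$ on the scales $>\beta$ is nonsingular.

The last of these submatrices is the block of scale $\infty$, so the implicit function theorem gives \eqref{eq:standard}. The vector $X^0$ solves \eqref{eq:chain} at $\mu=0$, by its definition and Lemma~\ref{lm:smooth}. This proves (i).

Block elimination in $M$, starting from scale $\infty$, now meets only nonsingular pivots. Its first step produces $\partial\Psi/\partial z$, and the remaining steps give the factors $UL$. The block $S_\beta$ is the Schur complement of the scales $>\beta$ in the submatrix on the scales $\ge\beta$. So $\det(\zeta-S_\beta)$ is \eqref{eq:det} at $\tau=\beta$, made monic. This proves (ii).

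(iii) We show that $\Gamma$ is block triangular, with diagonal blocks of full row rank. Suppose $X_{jh}$ has larger scale than $F_{ik}$. Let $\tau$ be the scale of $X_{jh}$, or a number beyond all knots if that scale is $\infty$. Then $d_j^-\le h\le d_j^+$ and $k<c_i^-$, so $\Gamma_{ik,jh}=0$ by Lemma~\ref{lm:symbol}.

The diagonal block of finite scale $\tau>0$ has rows $c_i^-\le k<c_i^+$ and columns $d_j^-\le h<d_j^+$. In these rows the entries with $h=d_j^+$ vanish, as just shown. By Lemma~\ref{lm:symbol}, row $(i,k)$ of the block therefore lists the coefficients of $\zeta^k$ times row $i$ of $\JS_\tau$. A linear relation between the rows would give a nonzero polynomial left null vector of $\JS_\tau$. This is impossible, as $P_\tau(t,\cdot)\not\equiv0$.

The block of scale $\infty$ is $\JS_\tau(t,1)$ for large $\tau$, with determinant $\pi_m\neq0$.

For scale $0$, apply $F_{ik}$ with $k<c_i^0$ to any fixed smooth function near $x^0$, and let $\eps\to0$. This shows that $F_{ik}(t,X,0)$ is the $k$th derivative of the reduced $f_i$ whenever $X_{jh}=0$ for all $h>d_j^0$. So this block has full row rank by Lemma~\ref{lm:reduced}(i).

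The dimension of the manifold is $\sum(d_j^\infty+1)-\sum(c_i^\infty+1)=\val(\Sigma^\infty)$.

(iv) The scaled derivatives of a solution of \eqref{eq:dae} satisfy \eqref{eq:chain} and $F=0$. Conversely, a solution $X$ of \eqref{eq:chain} consists of the scaled derivatives of the smooth functions $x_j=X_{j0}$. By \eqref{eq:H}, the value of $f_i$ on $x$ solves a homogeneous linear differential equation of order $c_i^\infty$. It vanishes identically if $F=0$ initially.
\end{proof}

The factors $1+\zeta$ come from \eqref{eq:H}. The extra variables can be removed locally, by a choice of dummy derivatives \cite{MS} that does not depend on $\eps$.

\begin{corollary}\label{co:dummy}
Under the same hypotheses, near any point of the reference curve, \eqref{eq:dae} is equivalent to a smooth system in standard form with $v_0$ variables of scale $0$ and $v_r-v_{r-1}$ of scale $\tau_r$, $r=1,\dots,m$. These variables are entries of $X$.
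\end{corollary}

\begin{proof}
In each diagonal block of $\Gamma$ choose columns that form a nonsingular square matrix, and solve $F=0$ for the corresponding entries of $X$. At scale $0$ this leaves $\sum d_j^0-\sum c_i^0=v_0$ entries free, and at scale $\infty$ none. At scale $\tau>0$ it leaves $\sum(d_j^+-d_j^-)-n_\tau$, the jump in slope of $V$. Keep the differential equations in \eqref{eq:chain} for the free entries.
\end{proof}

\begin{example}
With the offsets of Example~\ref{ex:pend2}, the equations $H=0$ are
\[
 (1+\eps D)A=0,\qquad(1+\eps D)B=0,\qquad(1+D)^2C=0 .
\]
The variables $x,x',y,y'$ have scale $0$. The variables $x'',y'',\lambda,\eps\lambda'$ have scale $1$, and $\eps x''',\eps y''',\eps^2\lambda''$ have scale $\infty$. The block $S_1$ has characteristic polynomial $(1+\zeta)^2(1+\gamma\zeta+\zeta^2)$.
\end{example}

\section{The singular limit}\label{sc:limit}

We keep the hypotheses of Theorem~\ref{th:standard}. The letter $C$ now denotes constants independent of $\eps$. By Theorem~\ref{th:standard}(iii), compactness of $I$ and the implicit function theorem,
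\begin{equation}\label{eq:project}
 \text{near the reference curve, $X$ is within $C|F(t,X,\mu)|$ of a consistent point.}
\end{equation}
The scaled derivatives $\wh X$ of an outer expansion satisfy $\wh X=X^0+O(\mu)$ and $F=O(\eps^\infty)$. Hence their part $\wh z$ solves \eqref{eq:standard} with a residual that is $O(\eps^\infty)$, as are its time derivatives.

\subsection{A linear estimate}

Let $E$ be the diagonal matrix with entry $\eps^\beta$ on block $\beta$. The difference $u$ of two approximate solutions of \eqref{eq:standard} satisfies
\begin{equation}\label{eq:linear}
 Eu'=(UL+\Delta(t))u+\rho(t).
\end{equation}
Here $\rho$ is the difference of their residuals, and $|\Delta|$ is at most $C$ times the sum of $\mu$ and their distances from $z^0$.

Put $w=Lu$. The scales increase down the blocks, so $ELE^{-1}$ is the identity plus $O(\mu)$. The block row of $L$ of scale $0$ is constant, so $EL'=O(\mu)$ and $w_0=u_0$. Therefore
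\begin{equation}\label{eq:w}
 Ew'=(U+\Delta_1)w+\rho_1,\qquad|\Delta_1|\le C(|\Delta|+\mu),\quad|\rho_1|\le C|\rho| .
\end{equation}

\begin{lemma}\label{lm:linear}
Suppose $S_\beta(t)$ is Hurwitz for all $\beta>0$ and $t\in I$. There are $\delta_0,\kappa,C>0$ such that, for small $\eps$, any solution of \eqref{eq:linear} on $[t_0,t]\subseteq I$ with $|\Delta|\le\delta_0$ satisfies
\begin{align}
 |u(t)|&\le C\bigl(|u(t_0)|+\|\rho\|\bigr),\label{eq:est1}\\
 |u(t)|&\le C\bigl(|u(t_0)|\exp(-\kappa(t-t_0)/\mu)+\|u_0\|+\|\rho\|\bigr),\label{eq:est2}
\end{align}
where $\|\cdot\|$ is the maximum norm on $[t_0,t]$.
\end{lemma}

\begin{proof}
For $\beta>0$ let $Q_\beta(t)$ be the positive definite matrix for which $Q_\beta S_\beta+S_\beta^TQ_\beta$ is minus the identity. Put
\[
 \nu_0=|w_0|,\qquad\nu_\beta=R_\beta\,(w_\beta^TQ_\beta w_\beta)^{1/2},\qquad\nu=\max_{\beta\ge0}\nu_\beta .
\]
In \eqref{eq:w}, the block $S_\beta$ contributes at most $-3\kappa\nu_\beta$ to $\eps^\beta\nu_\beta'$, for some $\kappa>0$ independent of the constants $R_\beta$. Let these constants increase so fast with $\beta$ that the blocks of $U$ above the diagonal contribute at most $\kappa\nu$. Then take $\delta_0$ and $\eps$ so small that $\Delta_1$ and $\eps^\beta Q_\beta'$ together contribute at most $\kappa\nu$. Wherever the norm being differentiated is nonzero,
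\begin{equation}\label{eq:nu}
 \eps^\beta\nu_\beta'\le-3\kappa\nu_\beta+2\kappa\nu+C_1|\rho|\quad(\beta>0),\qquad\nu_0'\le C_1\nu+C_1|\rho| .
\end{equation}

Let $\ell$ be any number greater than $C_1\|\rho\|/\kappa$. We claim that on $[t_0,t]$, $\nu(s)$ stays below both
\begin{align*}
 B_1(s)&=(\nu(t_0)+\ell)\exp((C_1+\kappa)(s-t_0)),\\
 B_2(s)&=\nu(t_0)\exp(-\kappa(s-t_0)/\mu)+\|u_0\|+\ell .
\end{align*}
At a first contact with $B_k$, some $\nu_\beta$ equals $\nu=B_k$ and has $\nu_\beta'\ge B_k'$. For $B_1$, \eqref{eq:nu} gives $\nu_\beta'<0$ if $\beta>0$, and $\nu_0'<(C_1+\kappa)B_1$ if $\beta=0$. Both are contradictions. For $B_2$ we must have $\beta>0$. Then \eqref{eq:nu} gives $\eps^\beta\nu_\beta'<\mu B_2'\le0$, and $\eps^\beta\le\mu$ gives $\nu_\beta'<B_2'$, again a contradiction. Let $\ell$ decrease to its bound. As $\nu$ is uniformly equivalent to $|u|$, the lemma follows.
\end{proof}

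\subsection{Convergence}

\begin{theorem}\label{th:limit}
Let \eqref{eq:dae} be structurally nondegenerate along $x^0$, and let every layer polynomial be Hurwitz for all $t\in I$. Take admissible convex offsets. There are $\delta,\kappa,C,\eps_0>0$ such that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}[(i)]
\item Each consistent initial value with $|X(0)-X^0(0)|\le\delta$ determines a unique solution of \eqref{eq:dae} on $I$. It satisfies
\[
 |X(t)-X^0(t)|\le C\bigl(\eta+\mu+\delta\exp(-\kappa t/\mu)\bigr),
\]
where $\eta=|z_0(0)-z_0^0(0)|$ is the initial error in the derivatives $x_j^{(h)}$, $h<d_j^0$.
\item On each interval $[t_0,1]$ with $t_0>0$, every derivative of these solutions is bounded independently of $\eps$ and of the initial value. So if $\eps\to0$ and $\eta\to0$, then $x\to x^0$ there with all derivatives.
\item For each outer expansion $\wh x$ there is a family of solutions on $I$ with $x-\wh x=O(\eps^\infty)$, together with all time derivatives. In particular, initial values as in (i) exist, with $\eta=O(\eps)$.
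\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:standard}(ii) the $S_\beta$ with $\beta>0$ are Hurwitz, so Lemma~\ref{lm:linear} applies.

(i) Solve \eqref{eq:standard} from the given value, and put $u=z-z^0$. The residual of $z^0$ is $O(\mu)$. So \eqref{eq:linear} holds with $\rho=O(\mu)$, and $|\Delta|\le\delta_0$ while $|u|$ is below a fixed bound. During that time \eqref{eq:est1} gives $|u|\le C(\delta+\mu)$. For small $\delta$ and $\eps_0$ the bound is thus never reached, and the solution exists on $I$. By Theorem~\ref{th:standard}(iv) it gives the unique solution of \eqref{eq:dae} with this initial value.

Next, \eqref{eq:est2} gives
\[
 |u(t)|\le C\Bigl(\delta\exp(-\kappa t/\mu)+\max_{[0,t]}|u_0|+\mu\Bigr).
\]
Also $|u_0'|\le C(|u|+\mu)$, and the exponential has integral $O(\mu)$. By Gronwall's inequality $|u_0|\le C(\eta+\mu)$ on $I$. This proves the estimate for $z$. The other entries of $X$ are smooth functions of $(t,z,\mu)$.

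(ii) Suppose $z,\dots,z^{(k-1)}$ are uniformly bounded on $[t_1,1]$, as holds for $k=1$ and $t_1=0$. Differentiating \eqref{eq:standard} $k-1$ times shows that $Ez^{(k)}$ is bounded there. So $z_0^{(k)}$ is bounded, and $z^{(k)}(t_1)$ is bounded by a power of $1/\eps$. Differentiating once more shows that $u=z^{(k)}$ satisfies \eqref{eq:linear} with $|\Delta|\le\delta_0$ and $\rho$ bounded. By \eqref{eq:est2}, $z^{(k)}$ is uniformly bounded on $[t_2,1]$ for any $t_2>t_1$. Induction gives the bounds. Convergence follows from (i) and the Arzel\`a--Ascoli theorem.

(iii) By \eqref{eq:project} there is a consistent value $X(0)=\wh X(0)+O(\eps^\infty)$. Its solution exists on $I$ by (i), and \eqref{eq:est1} gives $z-\wh z=O(\eps^\infty)$. Each differentiation of \eqref{eq:standard} loses only a fixed power of $\eps$, so the same holds for all derivatives.
\end{proof}

One application is the {\sl pencil regularisation} of a first-order DAE, which replaces $x$ by $x+\eps x'$. For linear time-varying systems see Campbell \cite{Campbell}, and Hanke \cite{Hanke} for its asymptotics at index two.

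\begin{corollary}
Suppose the System Jacobian $\JS$ of a smooth DAE $f(t,x,x')=0$, of any index, is nonsingular along a smooth solution $x^0$ on $I$. Then Theorem~\ref{th:limit} applies to $f(t,x+\eps x',x')=0$.
\end{corollary}

\begin{proof}
Let $\Sigma$ be the signature matrix of $f$, with finite entries $0$ or $1$, and let $v=\val(\Sigma)$. The regularised system is in scaled form, with
\[
 \sigma_{ij}(\tau)=\sigma_{ij}\min(\tau,1)+(\tau-1)_+
\]
at the finite entries. Hence $V=v\min(\tau,1)+n(\tau-1)_+$, and the only possible corner is $\tau=1$. The nonzero entries of $\JS_1$ are $\JS_{ij}\zeta^{\sigma_{ij}}(1+\zeta)^{1-\sigma_{ij}}$. So $P_1=\zeta^v(1+\zeta)^{n-v}\det\JS$, which gives both hypotheses.
\end{proof}

\subsection{Instability}

\begin{theorem}\label{th:unstable}
Let \eqref{eq:dae} be structurally nondegenerate along $x^0$, and take admissible convex offsets. Suppose that at some $t_*\in[0,1)$ the polynomial $p_r$ has a root with positive real part, and $p_{r+1},\dots,p_m$ are Hurwitz. Then there is $\delta>0$ with the following property. For every outer expansion, every $N\ge1$ and all small $\eps$, some solution has $X(t_*)=\wh X(t_*)+O(\eps^N)$, and yet
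\[
 |X(t)-X^0(t)|=\delta\qquad\text{at a later time }t=t_*+O(\eps^{\tau_r}|\log\eps|).
\]
\end{theorem}

\begin{proof}
We first find an unstable direction tangent to the consistent manifold. Put $\tau=\tau_r$ and evaluate all matrices at $t_*$. Let $\zeta_*$ be a root of $p_r$ of greatest real part, and let $\xi\ne0$ satisfy $\JS_\tau(t_*,\zeta_*)\xi=0$. Define
\[
 X^*_{jh}=\xi_j\zeta_*^h\quad\text{for }d_j^-\le h\le d_j^+,\qquad X^*_{jh}=0\quad\text{otherwise}.
\]
By Lemma~\ref{lm:symbol}, $\Gamma X^*=0$. The entries of $X^*$ of scale $<\tau$ vanish, and the others form a null vector of $M_\tau(\zeta_*)$.

Let $z^*$ be the part of finite scale. It is nonzero, since it determines the rest of $X^*$ linearly. Put $w^*=Lz^*$. Then $w^*_\beta=0$ for $\beta<\tau$, and $w^*_\tau=z^*_\tau$. The vector $Uw^*$ has block $\tau$ equal to $\zeta_*z^*_\tau$, and its later blocks vanish. Hence $w^*_\beta=0$ for $\beta>\tau$, and $w^*_\tau$ is an eigenvector of $S_\tau$ for $\zeta_*$. Scale $\xi$ so that $\re w^*\ne0$.

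At the point $\wh X(t_*)+\eps^N\re X^*$ we have $F=O(\mu\eps^N)$. Correct it to a consistent point by \eqref{eq:project}, and solve from there. Then $w=L(z-\wh z)$ satisfies \eqref{eq:w} with $\rho_1=O(\eps^\infty)$, and
\[
 w(t_*)=\eps^N(\re w^*+O(\mu)).
\]
While $|X-X^0|\le\delta$ and $t-t_*\le\delta$, we may replace $U(t)$ by $U(t_*)$ and have $|\Delta_1|\le C(\delta+\mu)$.

Split $w_\tau$ into its spectral components $w_+$, for the eigenvalues of $S_\tau$ with real part $\re\zeta_*$, and $w_-$, for the rest. Choose $\gamma_0>0$ strictly between the real parts of the two groups, with $\gamma_0<\re\zeta_*$. There are inner product norms $\nu_\pm$ of $w_\pm$ whose growth rates under $S_\tau$ are respectively $\ge\gamma_0+3\kappa$ and $\le\gamma_0-3\kappa$, for some $\kappa>0$.

The blocks $S_\beta$ with $\beta>\tau$ are Hurwitz. Give them norms as in Lemma~\ref{lm:linear}, with $\kappa$ reduced if necessary and the $R_\beta$ large. For $\beta<\tau$ put $\nu_\beta=|w_\beta|$. Let $\nu$ be the largest of all these norms. For small $\delta$ and $\eps$, and while $\nu\ge\eps^{N+1}$,
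\begin{align*}
 \eps^\tau\nu_+'&\ge(\gamma_0+3\kappa)\nu_+-2\kappa\nu,&\eps^\tau\nu_-'&\le(\gamma_0-3\kappa)\nu_-+2\kappa\nu,\\
 \eps^\beta\nu_\beta'&\le-3\kappa\nu_\beta+2\kappa\nu\quad(\beta>\tau),&\eps^\tau\nu_\beta'&\le C\mu\nu\quad(\beta<\tau).
\end{align*}
Initially $\nu_+$ has order $\eps^N$ and is strictly the largest norm. Whenever $\nu_+=\nu$, its derivative exceeds $\gamma_0\eps^{-\tau}\nu$, and that of any other norm equal to $\nu$ is less than this. So $\nu_+$ remains the largest, and grows at least like $\exp(\gamma_0(t-t_*)/\eps^\tau)$. The condition $|X-X^0|\le\delta$ must therefore fail within time $O(\eps^\tau|\log\eps|)$.
\end{proof}

\begin{example}
The system $x^{(k)}=\lambda$, $x+\eps\lambda=g(t)$ is a penalty approximation to a DAE of index $k+1$. Here $V=(k\tau-1)_+$, so the fast time scale is $\eps^{1/k}$, and $p_1=1+\zeta^k$. Theorem~\ref{th:limit} applies for $k=1$, and Theorem~\ref{th:unstable} for every $k\ge3$.
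\end{example}

\subsection{Caveats}

The theorems do not decide the case where the fastest non-Hurwitz layer polynomial has roots on the imaginary axis and none to its right. The undamped spring, $\gamma=0$ in Example~\ref{ex:pend}, is such a case, though Theorem~\ref{th:standard} still applies to it.

The initial values in Theorem~\ref{th:limit} are near $X^0$ in the scaled derivatives. For the pendulum this requires the spring to be stretched by $O(\eps^2)$, at a rate $O(\eps)$. Larger violations of the constraints are not covered. We do not claim that this set of initial values, or the rate $\mu$, is the best possible.

Nondegeneracy excludes points where some $\pi_r$ vanishes. It also depends on how the equations are written, as the success of the $\Sigma$-method does. It cannot be replaced by success at each fixed $\eps$ together with stable frozen eigenvalues. The next example, in the manner of Kreiss \cite{Kreiss}, shows this.

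\begin{example}
Consider $x+(\eps Z(t)+\eps^2)x'=0$, where
\[
 Z(t)=\begin{bmatrix}0&1&0\\-8t&0&1\\0&8t&0\end{bmatrix}=R(t)Z(0)R(t)^{-1},\qquad
 R(t)=\begin{bmatrix}1&0&0\\0&1&0\\8t&0&1\end{bmatrix}.
\]
The reduced DAE is $x=0$. Since $Z$ is nilpotent, for $\eps>0$ the system is an ordinary differential equation whose frozen eigenvalues all equal $-\eps^{-2}$. But $x=R(t)\exp(st)\xi$ is a solution, for some $\xi\ne0$, when
\[
 \det\begin{bmatrix}1+\eps^2s&\eps s&0\\8\eps&1+\eps^2s&\eps s\\8\eps^2&0&1+\eps^2s\end{bmatrix}=(1+\eps^2s)^3-8\eps^2s=0 .
\]
One root is $s=+\eps^{-2}$. The test \eqref{eq:nondeg} detects the trouble: $V$ has a piece of slope $2$, on which $\pi_1=-Z_{12}Z_{21}-Z_{23}Z_{32}=0$.
\end{example}

\section{Stability of parts and the fine-block graph}\label{sc:parts}

A large model is idealised one component at a time. This section determines the decompositions for which stability may also be checked one component at a time.

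\subsection{Fine blocks and proper parts}

We use the following results of \cite[Theorems 4.3, 4.5, 5.1, 5.2 and 5.6]{PNT}, applied to $\Sigma^0$. Let $\Sess$ be the union of the HVTs. The fine blocks, $p$ in number, are the connected components of its bipartite graph. Let $\wh c,\wh d$ be the canonical offsets of each block taken alone. The FBG has an edge $k\to l$, for $k\ne l$, when some $\sigma^0_{ij}$ with row $i$ in block $k$ and column $j$ in block $l$ is finite. Its weight $W_{kl}$ is the largest value of $\sigma^0_{ij}-\wh d_j+\wh c_i$ over such entries. Adding lead times $K_l$ to $\wh c,\wh d$ blockwise gives offsets of $\Sigma^0$ precisely when $K_l-K_k\ge W_{kl}$ on all edges. Every cycle of the FBG has negative weight.

Now split the equations and variables into {\sl parts}, so that the diagonal blocks $\Sigma^0_{kk}$ are square and structurally well-posed. The perturbation is {\sl local} if every occurrence outside the diagonal blocks has exponent $0$. Each part is a DAE by itself, with the other variables taken from $x^0$. So it has its own layer polynomials.

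Call part $k$ {\sl proper} if, for all offsets $c,d$ of $\Sigma^0_{kk}$ and all $\tau>0$, the matrix $\Sigma_{kk}(\tau)$ has offsets $\wt c,\wt d$ with
\begin{equation}\label{eq:proper}
 \wt c\le\tau c,\qquad\wt d\ge\tau d .
\end{equation}
This is a structural bound on gain. At frequency $\eps^{-\tau}$, the structural estimate for the response of $x_j$ to a disturbance in $f_i$ is $\eps^{\wt d_j-\wt c_i}$. By \eqref{eq:proper} it is no larger than for the ideal part. An unperturbed part is proper. So is the spring pendulum: its reduced offsets are unique up to a shift, and one can take $\wt c=(0,0,2\min(\tau,1))$, $\wt d=(2\tau,2\tau,0)$.

Call a DAE, or a part, {\sl layer-stable} if it is structurally nondegenerate and all its layer polynomials are Hurwitz on $I$.

\subsection{Relation between stability and fine blocks}

\begin{theorem}\label{th:parts}
Let $\Sigma^0$ be split into structurally well-posed parts.
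\begin{enumerate}[(i)]
\item Suppose each part is a union of fine blocks. Then for every local perturbation with proper parts, and every $\tau>0$, $P_\tau$ is the product of the corresponding determinants of the parts. If the parts are layer-stable, so is the whole DAE.
\item Suppose not. Then there is a linear constant-coefficient DAE, with reduced signature matrix $\Sigma^0$ and a local perturbation, whose parts are proper and layer-stable but which as a whole satisfies the hypotheses of Theorem~\ref{th:unstable}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A simple cycle of the FBG has at most $p$ edges and weight at most $-1$. So after adding $1/p$ to each weight there is still no positive cycle. Longest paths then give real lead times with $K_l-K_k>W_{kl}$ on every edge. The resulting offsets $c,d$ of $\Sigma^0$ satisfy $d_j-c_i>\sigma^0_{ij}$ between different fine blocks, and hence between different parts.

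Every HVT lies within the parts, so $c,d$ restrict to offsets of each $\Sigma^0_{kk}$. Choose $\wt c,\wt d$ on each part by \eqref{eq:proper}. For $i,j$ in different parts,
\[
 \wt d_j-\wt c_i\ge\tau(d_j-c_i)>\tau\sigma^0_{ij}=\sigma_{ij}(\tau).
\]
So $\wt c,\wt d$ satisfy all the inequalities for $\Sigma(\tau)$, with equality on a union of HVTs of the parts. They are thus offsets of $\Sigma(\tau)$, and their $\JS_\tau$ is block diagonal. This proves the product formula, and shows that $V$ is the sum of the value functions of the parts. Away from the corners the formula gives \eqref{eq:nondeg}. At a corner it shows that the nonzero roots of $P_\tau$ are roots of layer polynomials of the parts.

(ii) Let $\iota_{ij}$ be $1$ inside the diagonal blocks and $0$ outside. For a transversal $T$ of finite entries let $\iota(T)=\sum_T\iota_{ij}$. Some $T$ has $\iota(T)=n$, since the parts are well-posed. Some HVT has $\iota(T)<n$, since otherwise each connected component of $\Sess$ would lie in one part. Consider, with $x^0=0$ and $N$ to be chosen,
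\[
 \sum_{j:\ \sigma^0_{ij}>-\infty}\alpha_{ij}\,(1+\eps D)^{N\iota_{ij}}D^{\sigma^0_{ij}}x_j=0 .
\]
The perturbation is local, and $\sigma_{ij}(\tau)=\tau\sigma^0_{ij}+N\iota_{ij}(\tau-1)_+$. Each $\pi_r$, for the whole or for a part, is a signed sum of distinct monomials in the $\alpha_{ij}$. We take the $\alpha_{ij}$ generic, so that all these are nonzero. Each part is proper, with $\wt c=\tau c$ and $\wt d=\tau d+N(\tau-1)_+$. Its only layer polynomial is a constant times a power of $1+\zeta$. For the whole system,
\[
 V(\tau)=\max_T\bigl(\tau\val(T)+N\iota(T)(\tau-1)_+\bigr),
\]
where $\val(T)$ is the value in $\Sigma^0$. It remains to give $p_m$ a root with positive real part.

Suppose first that some HVT has $\iota(T)=n$. Then the only corner is $\tau=1$, and
\[
 p_1(\zeta)=Q\bigl((1+\zeta)^N\bigr),\qquad Q(y)=\sum_{\text{HVTs }T}\pm\,y^{\iota(T)}\prod_T\alpha_{ij}.
\]
For generic coefficients $Q$ is not a monomial, so it has a nonzero root. Multiplying the $\alpha_{ij}$ outside the parts by $R$ changes $Q(y)$ to $R^nQ(y/R)$. It leaves the parts and the leading coefficient of $Q$ unchanged. For large $R$ we thus have $Q(1)\ne0$ and a root $y$ with $|y|>1$. Then $p_1$ has the root
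\[
 y^{1/N}-1=N^{-1}\log y+O(N^{-2}),
\]
whose real part is positive for large $N$.

Suppose next that no HVT has $\iota(T)=n$. Take $N\ge\val(\Sigma^0)+3$. For $\tau>1$ a transversal contributes the slope, and degree, $\val(T)+N\iota(T)$, where $0\le\val(T)\le N-3$. Just beyond $\tau=1$ only HVTs of $\Sigma^0$ are optimal, while for large $\tau$ only transversals with $\iota(T)=n$ are. So $\tau_m>1$.

Two transversals optimal at $\tau_m$ have equal degrees if they have equal $\iota$, and otherwise their degrees differ by at least $3$. Hence $p_m$ has degree at least $3$, and the two coefficients after its leading one vanish. Its roots are nonzero, their sum is zero, and the sum of their squares is zero. If none had positive real part, all would be purely imaginary, and the sum of squares would be negative. This contradiction completes the proof.
\end{proof}

\begin{example}
Take $p$ pendula, the length of each after the first being a smooth positive function $\ell_k$ of the multiplier of the one before. The canonical offsets of the length constraints are $2p,\dots,4,2$, so the structural index is $2p+1$. The pendula are the fine blocks. Replace any of the rods by damped springs, by adding $\eps\gamma(x_kx_k'+y_ky_k')-\eps^2\lambda_k$, with $\gamma>0$, to the constraint $\frac12(x_k^2+y_k^2-\ell_k^2)$. Each such part is proper, with layer polynomial $-(\zeta^2+\ell_k^2(1+\gamma\zeta))$. So Theorem~\ref{th:limit} applies for every $p$.

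The same holds for pendula of fixed lengths coupled by arbitrary smooth forces that depend on all their positions and velocities. The FBG may then be strongly connected, so that the coarse block form gives no decomposition at all.
\end{example}

\section{Conclusion}\label{sc:concl}

\subsection{Use of the theory}

To test an idealisation, one records the power of $\eps$ attached to each occurrence and finds the corners of $V$. Along the reduced solution one then checks \eqref{eq:nondeg} and the roots of the layer polynomials. The stiff model is never integrated. For local perturbations with proper parts, Theorem~\ref{th:parts} lets the check be made on each fine block separately.

Theorem~\ref{th:standard} and Corollary~\ref{co:dummy} need no stability assumption. They make other results for the standard form, such as those on invariant manifolds \cite{CT,Fenichel}, available for nondegenerate DAEs that meet the further hypotheses of those results. Oscillatory layers, zeros of the $\pi_r$, and impulsive initial values remain open here.

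\subsection{Computational costs}

The corners of $V$ can be found in $O(n^4l_{\max})$ operations, where $l_{\max}$ is the highest derivative order \cite{ABG}. Each layer polynomial is then a single determinant, which factorises over the irreducible blocks of $\JS_{\tau_r}$. The standard form needs the derivatives of $f_i$ up to order $c_i^\infty$, which automatic differentiation can supply. The construction in Theorem~\ref{th:convex} adds the same ramp to every offset. Example~\ref{ex:pend2} shows that separate lead times can reduce the number of differentiations, and we have not determined the minimum.

\begin{thebibliography}{99}

\bibitem{ABG} {\sc M.~Akian, R.~Bapat, and S.~Gaubert}, {\em Perturbation of eigenvalues of matrix pencils and optimal assignment problem}, C. R. Math. Acad. Sci. Paris, 339 (2004), pp.~103--108; arXiv:math/0402438.

\bibitem{AL} {\sc U.~M. Ascher and P.~Lin}, {\em Sequential regularization methods for nonlinear higher-index DAEs}, SIAM J. Sci. Comput., 18 (1997), pp.~160--181.

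\bibitem{Baumgarte} {\sc J.~Baumgarte}, {\em Stabilization of constraints and integrals of motion in dynamical systems}, Comput. Methods Appl. Mech. Engrg., 1 (1972), pp.~1--16.

\bibitem{Campbell} {\sc S.~L. Campbell}, {\em Regularizations of linear time varying singular systems}, Automatica, 20 (1984), pp.~365--370.

\bibitem{CT} {\sc P.~T. Cardin and M.~A. Teixeira}, {\em Fenichel theory for multiple time scale singular perturbation problems}, SIAM J. Appl. Dyn. Syst., 16 (2017), pp.~1425--1452.

\bibitem{ChenTrenn} {\sc Y.~Chen and S.~Trenn}, {\em An approximation for nonlinear differential-algebraic equations via singular perturbation theory}, arXiv:2103.12146, 2021.

\bibitem{DK} {\sc R.~Denk and M.~Kaip}, {\em General Parabolic Mixed Order Systems in $L_p$ and Applications}, Birkh\"auser, 2013.

\bibitem{Fenichel} {\sc N.~Fenichel}, {\em Geometric singular perturbation theory for ordinary differential equations}, J. Differential Equations, 31 (1979), pp.~53--98.

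\bibitem{Hanke} {\sc M.~Hanke}, {\em Asymptotic expansions for regularization methods of linear fully implicit differential-algebraic equations}, Z. Anal. Anwend., 13 (1994), pp.~513--535.

\bibitem{Hoppensteadt} {\sc F.~Hoppensteadt}, {\em On systems of ordinary differential equations with several parameters multiplying the derivatives}, J. Differential Equations, 5 (1969), pp.~106--116.

\bibitem{Knorrenschild} {\sc M.~Knorrenschild}, {\em Differential/algebraic equations as stiff ordinary differential equations}, SIAM J. Numer. Anal., 29 (1992), pp.~1694--1715.

\bibitem{Kreiss} {\sc H.-O. Kreiss}, {\em Difference methods for stiff ordinary differential equations}, SIAM J. Numer. Anal., 15 (1978), pp.~21--58.

\bibitem{Kruff} {\sc N.~Kruff, C.~L\"uders, O.~Radulescu, T.~Sturm, and S.~Walcher}, {\em Algorithmic reduction of biological networks with multiple time scales}, arXiv:2010.10129, 2021.

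\bibitem{Lubich} {\sc C.~Lubich}, {\em Integration of stiff mechanical systems by Runge--Kutta methods}, Z. Angew. Math. Phys., 44 (1993), pp.~1022--1053.

\bibitem{Marino} {\sc R.~Marino}, {\em High-gain feedback in non-linear control systems}, Internat. J. Control, 42 (1985), pp.~1369--1385.

\bibitem{MS} {\sc S.~E. Mattsson and G.~S\"oderlind}, {\em Index reduction in differential-algebraic equations using dummy derivatives}, SIAM J. Sci. Comput., 14 (1993), pp.~677--692.

\bibitem{Murota} {\sc K.~Murota}, {\em Computing Puiseux-series solutions to determinantal equations via combinatorial relaxation}, SIAM J. Comput., 19 (1990), pp.~1132--1161.

\bibitem{Pryce} {\sc J.~D. Pryce}, {\em A simple structural analysis method for DAEs}, BIT, 41 (2001), pp.~364--394.

\bibitem{PNT} {\sc J.~D. Pryce, N.~S. Nedialkov, and G.~Tan}, {\em Graph theory, irreducibility, and structural analysis of differential-algebraic equation systems}, arXiv:1411.4129, 2014.

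\bibitem{Tikhonov} {\sc A.~N. Tikhonov}, {\em Systems of differential equations containing small parameters in the derivatives}, Mat. Sb., 31 (1952), pp.~575--586.

\bibitem{VBK} {\sc A.~B. Vasil'eva, V.~F. Butuzov, and L.~V. Kalachev}, {\em The Boundary Function Method for Singular Perturbation Problems}, SIAM, 1995.

\bibitem{Wechselberger} {\sc M.~Wechselberger}, {\em Geometric Singular Perturbation Theory Beyond the Standard Form}, Springer, 2020.

\end{thebibliography}

\end{document}
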